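\documentclass{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
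\allowdisplaybreaks

\begin{document}

\title[Kinetic Langevin diffusions from noisy positions]{Minimax estimation of the invariant measure of a periodic kinetic Langevin diffusion from noisy positions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the invariant density of a $d$-dimensional kinetic Langevin diffusion from $n$ positions, recorded at step $\Delta_n$ under Gaussian noise of known variance $\tau_n^2$. Friction and temperature are known, the unknown potential is periodic with bounded Hessian, and the density has Sobolev regularity $\alpha>2$. We assume that $\tau_n^2/\Delta_n^3\to\infty$ and that $\delta_n\asymp(\tau_n^2\Delta_n)^{1/4}$ and $1/T_n=1/(n\Delta_n)$ decay polynomially in $n$. Constant noise is allowed. We determine the order of the minimax integrated squared risk in every dimension. For $d\ge3$ it is the sum of the noiseless rate $T_n^{-2\alpha/(2\alpha+d-2)}$, an intermediate rate $(\delta_n/T_n)^{2\alpha/(2\alpha+d-1)}$, and a resolution limit equal to $\delta_n^{3\alpha}$ divided by an explicit logarithmic factor. The intermediate rate appears because the noisy trajectory acts as an X-ray transform of the force. For $d\ge2$, as long as the resolution limit is not reached, we also obtain the exact asymptotic constant. The same results hold for the gradient of the density in every dimension.
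\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Setting}
Consider the deconvolution model
\begin{equation}\label{eq:model}
Y_i=X_{i\Delta_n}+\tau_n\xi_i,\qquad i=1,\dots,n,
\end{equation}
where the $\xi_i$ are independent standard Gaussian vectors of $\R^d$, independent of the ergodic process $X$. The target is the invariant density $\mu$ of $X$. For independent latent variables and constant noise, only logarithmic rates are possible \cite{Fan91}. Maillet and Szymanski \cite{MS24} showed that dependence in time removes this obstruction when $X$ is an elliptic diffusion and $\Delta_n\to0$. For isotropic regularity $\alpha$ and large noise, their bound on the pointwise quadratic risk is the noiseless rate plus $(\tau_n^2\Delta_n)^{\alpha/2}$. They give no lower bound.

Their result raises the question of how much information on $\mu$ a noisy trajectory contains, and of how to extract it. We answer it for a particle with inertia,
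\begin{equation}\label{eq:sde}
\dd X_t=V_t\,\dd t,\qquad \dd V_t=\big(F(X_t)-\gamma V_t\big)\dd t+\sigma\,\dd W_t,\qquad F=\nabla\log\mu,\quad \sigma^2=2\gamma .
\end{equation}
The potential $-\log\mu$ is periodic and unknown, the friction $\gamma>0$ is known, and the velocity is never observed. The answer is expressed in terms of
\[
T_n=n\Delta_n\qquad\text{and}\qquad \delta_n=\big(\tau_n^2\Delta_n/\sigma^2\big)^{1/4}.
\]

\subsection{Motivation and related work}
Equation \eqref{eq:sde} is the basic model of a mechanical system in a heat bath. Tracking experiments record positions only, with a localization error. Methods for inferring underdamped dynamics from such data have been developed in physics \cite{BRB20}.

For elliptic diffusions observed without noise, kernel estimators of $\mu$ converge faster than for independent data \cite{DR07,Str18}. Lower bounds are given in \cite{AG21}, and the effect of sampling is studied in \cite{AG23}. Noise is usually treated by preaveraging \cite{JLMPV09}, as in \cite{Sch11} for the drift and in \cite{MS24} for the invariant density.

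For kinetic equations, \cite{CLP14,CPS17} study kernel estimators based on exactly observed positions. Continuous observation is considered in \cite{DGY20}, which contains minimax rates for $d=1$, and in \cite{DS22}. These papers allow a state-dependent damping, so their model classes differ from ours. We know of no published minimax result for \eqref{eq:sde} under measurement noise.

The following heuristic explains our results. A force oscillating in time at frequency $\omega$ displaces the particle by an amount of order $\omega^{-2}$. Comparing with the noise, one finds that the observations retain the fraction
\begin{equation}\label{eq:J}
J(\omega)=\frac1{1+\delta_n^4\omega^4}
\end{equation}
of the information on this force. A particle with velocity $v$ feels the spatial frequency $k$ at the temporal frequency $k\cdot v$. This leads to three ranges.
\begin{itemize}
\item If $|k|\ll\delta_n^{-1}$, nothing is lost.
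\item If $\delta_n^{-1}\ll|k|\ll\delta_n^{-3/2}$, the mode is visible only while the particle travels almost parallel to its wave fronts. This happens during a fraction $1/(\delta_n|k|)$ of the time. The same geometry governs the X-ray transform, whose inversion is only mildly ill-posed \cite{JS90}.
\item If $|k|\gg\delta_n^{-3/2}$, the wavelength is smaller than the uncertainty on the position, and the problem is severely ill-posed.
\end{itemize}
The middle range has no counterpart in the bounds of \cite{MS24}.

\subsection{Contributions}
The statements below concern the class of Definition~\ref{def:class} (periodic densities of Sobolev regularity $\alpha>2$, with a bound on the Hessian of the potential). They hold under Assumption~\ref{ass:scheme} ($\tau_n^2\gg\Delta_n^3$, with $\delta_n$ and $1/T_n$ polynomially small).

\begin{itemize}
\item \textbf{The minimax rate.} Theorem~\ref{th:rate} gives upper and lower bounds that match up to constants in every dimension, for the density and for its gradient. For the density and $d\ge3$, the integrated squared risk is of order
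\[
T_n^{-\frac{2\alpha}{2\alpha+d-2}}+\Big(\frac{\delta_n}{T_n}\Big)^{\frac{2\alpha}{2\alpha+d-1}}+\Big(\frac{\delta_n^3}{\log(e+\cS_n)}\Big)^{\alpha},\qquad \cS_n=T_n\delta_n^{(6\alpha+3d-5)/2}.
\]
We call the corresponding regimes direct, tomographic and resolution-limited. With constant noise and the best sampling step, the rate for $d\ge2$ is $n^{-2\alpha/(2\alpha+d+1)}$.

\item \textbf{The exact constant.} When $\cS_n\to0$, Theorem~\ref{th:constant} gives the minimax risk up to a factor $1+o(1)$. It covers the direct regime, the tomographic regime and the transition between them, for the density if $d\ge2$ and for its gradient if $d\ge1$.

\item \textbf{An estimator based on accelerations.} Smoothing the occupation measure is suboptimal in these two regimes when $d\ge2$, even if the noiseless positions are available (Section~\ref{sec:remarks}). We use preaveraging only to predict a short straight segment of the trajectory, and we back-project the observed accelerations along it. The resulting bias is a contraction as a function of $\mu$. One correction therefore suffices for every $\alpha$.

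\item \textbf{A resolution limit valid to all orders.} An oscillation of the potential can have a detectable effect on the data however short its wavelength, through terms that are nonlinear in the potential. Proposition~\ref{prop:blind} shows that below the resolution limit its sign still cannot be recovered.
\end{itemize}

Several tools are classical. The shrinkage weights are those of Pinsker \cite{Pin80}, and we obtain the sharp constant through the van Trees inequality as in \cite{GL95,BL95}. Sharp constants for noiseless scalar diffusions are in \cite{Dal05}. Weighting frequencies on short blocks follows the approach of \cite{Rei11} to volatility estimation. The bias correction is a form of indirect inference \cite{GMR93}, and the exchange argument of Appendix~\ref{app:blind} is adapted from \cite{vdB93}.

\subsection{Organization of the paper}
The model is specified in Section~\ref{sec:model}. Section~\ref{sec:hidden} bounds the information that the observations carry on a Fourier mode. The estimator is built in Section~\ref{sec:estimation}. The two main theorems are stated in Section~\ref{sec:minimax} and discussed in Section~\ref{sec:remarks}. The appendices contain the proofs.

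\section{Statistical and probabilistic framework}\label{sec:model}

\subsection{Notation}
The torus $\T^d=(\R/2\pi\Z)^d$ carries the normalized Lebesgue measure. For $k\in\Z^d$ we put $f_k=\int f(x)e^{-\ii k\cdot x}\dd x$. Sums over $k$ always exclude $k=0$, and
\[
\|f\|_\beta^2=\sum_k|k|^{2\beta}|f_k|^2 .
\]
The same notation is used for sequences. We usually drop the index $n$, and we write $t_i=i\Delta$ and $Z_t=(X_t,V_t)$.

Several arguments use blocks of $p$ observations. We fix $\Lambda\ge1$ and let $p$ be the smallest multiple of $6$ such that $\ell:=p\Delta\ge\Lambda\delta$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may depend on $\Lambda$ and on the parameters $d,\gamma,\alpha,L,B,\epsilon_0$ of the model. Constants written $C_0$ do not depend on $\Lambda$. Inequalities are asserted for $n$ large enough. Terms $o(1)$ refer to $n\to\infty$ with $\Lambda$ fixed, and are uniform in $\mu$ and in the frequencies under consideration.

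\subsection{The probabilistic diffusion model}

\begin{definition}[Model class]\label{def:class}
Let $\alpha>2$ and $L,B>0$. The class $\Sigma$ consists of the positive $\mathcal C^2$ probability densities $\mu$ on $\T^d$ such that $\|\mu\|_\alpha\le L$ and $\|\nabla^2\log\mu\|_\infty\le B$.
\end{definition}

By periodicity, the Hessian bound implies that $F$, $\mu$ and $1/\mu$ are uniformly bounded. The Poincar\'e inequality, applied to $\mu-\mu'$ and to $\log(\mu/\mu')$, then gives
\begin{equation}\label{eq:force}
\|F-F'\|_{L^2}\asymp\|\mu-\mu'\|_1,\qquad F'=\nabla\log\mu' .
\end{equation}

Modulo $2\pi\Z^d$, equation \eqref{eq:sde} has the invariant law $\rho_\mu=\mu\otimes\mathcal N(0,I_d)$. We write $\PP^\mu$ for the law of the model when $Z_0\sim\rho_\mu$ with $X_0\in[0,2\pi)^d$, and $\PP^\mu_z$ when $Z_0=z$. The free motion, with $F=0$ and $\mu\equiv1$, is denoted by $\PP^0$ and $\PP^0_z$.

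We use two known facts. First, under $\PP^\mu$ the reversed process $(X_{t-s},-V_{t-s})_{s\ge0}$ is again a stationary solution of \eqref{eq:sde} modulo $2\pi\Z^d$ \cite[Section~2.2]{LRS10}. Second, the semigroup is hypocoercive:
\begin{equation}\label{eq:hypo}
\|P_tf\|_{L^2(\rho_\mu)}\le Ce^{-ct}\|f\|_{L^2(\rho_\mu)}\qquad\text{whenever }\textstyle\int f\,\dd\rho_\mu=0 .
\end{equation}
See \cite{DMS15}, and \cite{RS18} for the periodic setting. The constants depend on the potential only through its Poincar\'e constant and a bound on its Hessian, so they are uniform over $\Sigma$.

\subsection{The statistical model}
We observe \eqref{eq:model}, with $\tau$ and $\Delta$ known.

\begin{assumption}\label{ass:scheme}
We have $\tau^2/\Delta^3\to\infty$, that is, $\Delta/\delta\to0$. Moreover, $\delta\le n^{-\epsilon_0}$ and $T\ge n^{\epsilon_0}$ for some $\epsilon_0>0$ and all large $n$.
\end{assumption}

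This assumption is in force throughout. It implies $\ell/\delta\to\Lambda$, $\delta\ge1/n$ and $T\le n$. For $\beta\in\{0,1\}$, the minimax risk is
\[
\cR_n(\beta)=\inf_{\wh\mu}\sup_{\mu\in\Sigma}\E^\mu\|\wh\mu-\mu\|_\beta^2 .
\]
Thus $\beta=0$ corresponds to the density and $\beta=1$ to its gradient. By \eqref{eq:force}, $\cR_n(1)$ is also the order of the minimax squared $L^2$ risk for the force.

Let $\zeta$ be a standard Gaussian variable and let $J$ be as in \eqref{eq:J}. We define
\[
\bar J(r)=\E[J(r\zeta)],\qquad I(r)=\sigma^{-2}\,Tr^2\bar J(r),\qquad \bar J_k=\bar J(|k|),\qquad I_k=I(|k|).
\]
The function $\bar J$ is decreasing, $I$ is increasing, and
\begin{equation}\label{eq:Jbar}
\bar J(r)\asymp\E\big[(1+\delta r|\zeta|)^{-2}\big]\asymp\frac1{1+\delta r},\qquad\quad \bar J(r)\sim\frac{\sqrt\pi}{2\delta r}\quad\text{as }\delta r\to\infty .
\end{equation}

\section{Probabilistic structure of the hidden process}\label{sec:hidden}

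\subsection{Comparison with the free motion}
By Girsanov's theorem, the density of $\PP^\mu_z$ with respect to $\PP^0_z$ up to time $t$ is
\[
\cE^\mu_t=\exp\Big(\frac1\sigma\int_0^tF(X_s)\cdot\dd W_s-\frac1{2\sigma^2}\int_0^t|F(X_s)|^2\dd s\Big).
\]

\begin{lemma}\label{lem:girsanov}
Let $\mu,\mu'$ satisfy the Hessian bound of Definition~\ref{def:class}. For $t\le3$, $q\ge2$ and every $z$,
\[
\|(\cE_t^\mu)^{\pm1}\|_{L^q(\PP^0_z)}\le C_q,\qquad\|\cE^\mu_t-1\|_{L^q(\PP^0_z)}\le C_q\sqrt t,\qquad \E^0|\cE^\mu_t-\cE^{\mu'}_t|^2\le Ct\|\mu-\mu'\|_1^2 .
\]
\end{lemma}

The free motion is governed by the operator $\cL=\partial_t^2+\gamma\partial_t$. Its fundamental solution is $g(t)=\gamma^{-1}(1-e^{-\gamma t})_+$.

\subsection{The Fisher information of a Fourier mode}
The functions $e_k(x)=\cos(k\cdot x)+\sin(k\cdot x)$ are orthonormal, and $\|f\|_\beta^2=\sum_k|k|^{2\beta}\langle f,e_k\rangle^2$ for real $f$. Consider the Fisher information of $(Y_1,\dots,Y_n)$ at $\vartheta=0$ in the family $\mu\propto\exp(u+\vartheta e_k)$. Let $\cI_k$ be its supremum over all $u$ with $\|u\|_{\mathcal C^2}\le1/\log n$.

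\begin{proposition}\label{prop:fisher}
\begin{enumerate}
\item[(i)] For $|k|\le\delta^{-3/2}\log n$, we have $\cI_k\le CI_k\big(e^{-c|k|^2\delta^3}+\delta^{1/3}\big)+C$.
\item[(ii)] If $K\delta^{3/2}\to0$, then $\cI_k\le(1+o(1))I_k$ uniformly for $|k|\le K$.
\end{enumerate}
\end{proposition}

\subsection{Oscillations below the resolution limit}
The term $\delta^{1/3}$ in Proposition~\ref{prop:fisher} makes that bound insufficient when $T$ is a large power of $1/\delta$. The next result has no such limitation.

\begin{proposition}\label{prop:blind}
There is a constant $A$ with the following property. Let $\kappa=\lceil A\delta^{-3/2}\sqrt{\log n}\,\rceil$, let $0<a\le\kappa^{-2}$, and let $\mu_\pm\propto\exp(\pm a\cos(\kappa x_1))$. Then the total variation distance between the laws of $(Y_1,\dots,Y_n)$ under $\mu_+$ and $\mu_-$ tends to zero.
\end{proposition}

\section{Estimation of the invariant measure}\label{sec:estimation}

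\subsection{Construction of the estimator}
The construction rests on the identity $\mu F=\nabla\mu$, which gives
\[
\mu_k=-\ii|k|^{-2}\,\E^\mu\big[e^{-\ii k\cdot X_t}\,k\cdot F(X_t)\big].
\]
We replace the force by an observed acceleration and the position by a prediction.

\medskip\noindent\textbf{Accelerations.} Let
\[
D_iY=\frac{Y_{i+1}-(1+e^{-\gamma\Delta})Y_i+e^{-\gamma\Delta}Y_{i-1}}{g(\Delta)} .
\]
This difference annihilates the kernel of $\cL$. Applied to a path $x$ it equals $\int b(t-t_i)\cL x(t)\dd t$, where
\[
b(s)=\frac{g(\Delta-s)}{g(\Delta)}\ \text{ on }[0,\Delta],\qquad b(s)=1-b(s+\Delta)\ \text{ on }[-\Delta,0],
\]
and $b=0$ elsewhere. Note that $b\ge0$, $\sum_ib(\cdot-t_i)=1$ and $\int b=\Delta$. For a smooth compactly supported function $w$, put $\wt w=\sum_iw(t_i)b(\cdot-t_i)$. Summation by parts gives
\begin{equation}\label{eq:acc}
\sum_iw(t_i)D_iY=\int\wt w(t)\big(F(X_t)\dd t+\sigma\dd W_t\big)+\tau\sum_i(D_i^*w)\xi_i,\qquad|D_i^*w|\le\Delta\|\ddot w-\gamma\dot w\|_\infty,
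\end{equation}
because the adjoint difference is $D_i^*w=\int b(t_i-t)(\ddot w-\gamma\dot w)(t)\dd t$.

\medskip\noindent\textbf{Predicted segments.} Block $j$ consists of the observations made during $(j\ell,(j+1)\ell]$. For $1\le j\le n_p:=\lfloor n/p\rfloor-1$, let $\bar Y_j^-$ and $\bar Y_j^+$ be the averages over the first and second halves of block $j-1$. We predict the state at time $j\ell$ by
\[
\wh v_j=2(\bar Y_j^+-\bar Y_j^-)/\ell,\qquad \wh x_j=\bar Y_j^++(\ell/4-\Delta/2)\,\wh v_j .
\]
These formulas are exact for a uniform motion observed without noise.

\medskip\noindent\textbf{Back-projection.} Choose a smooth $\chi:\R\to[0,1]$ with compact support in $(0,1)$ such that $\int\chi\ge1-\frac12\Lambda^{-1/2}$ and $|\chi'|^2+|\chi''|\le C_0\Lambda$. Define
\[
w_{k,j}(j\ell+t)=\chi(t/\ell)\,J(k\cdot\wh v_j)\,e^{-\ii k\cdot(\wh x_j+t\wh v_j)},\qquad
\Psi_{k,j}=\frac{-\ii}{\ell|k|^2}\sum_iw_{k,j}(t_i)\,k\cdot D_iY .
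\]
The factor $J(k\cdot\wh v_j)$ selects the segments along which the mode $k$ is visible. We normalize by a deterministic Gaussian integral:
\[
c_k=\frac1\ell\int_\ell^{2\ell}\E^0\big[\wt w_{k,1}(t)e^{\ii k\cdot X_t}\big]\dd t,\qquad\wh m_k=\frac1{c_kn_p}\sum_{j=1}^{n_p}\Psi_{k,j}.
\]

\begin{lemma}\label{lem:response}
The numbers $c_k$ are real, and there is $C_1\ge1$ such that
\[
c_k\ge\big(1-\tfrac12\Lambda^{-1/2}-o(1)\big)\,\bar J_k\,e^{-C_1|k|^2\delta^3}.
\]
\end{lemma}

A cut-off $K>1$ is called \emph{admissible} if $C_1K^2\delta^3\le\frac1{20}\log(1/\delta)$.

\medskip\noindent\textbf{Bias correction.} Let $R_k(\mu)=\E^\mu[\wh m_k]-\mu_k$ for $|k|<K$, and $R_k(\mu)=0$ otherwise. This is a known function of $\mu$. Let $\wt\mu\in\Sigma$ minimize, up to $K^{1-\alpha}$, the contrast
\[
\mu'\longmapsto\Big(\sum_{|k|<K}|k|^2\,|\wh m_k-\mu'_k-R_k(\mu')|^2\Big)^{1/2}.
\]
By Proposition~\ref{prop:bias} below the contrast is continuous for $\|\cdot\|_1$, so $\wt\mu$ can be chosen measurably in a countable dense subset of $\Sigma$. The final estimator is
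\begin{equation}\label{eq:estimator}
\wh\mu_{K,\Lambda}(x)=1+\sum_{k}\lambda_k\big(\wh m_k-R_k(\wt\mu)\big)e^{\ii k\cdot x},\qquad\lambda_k=\big(1-(|k|/K)^{\alpha-\beta}\big)_+ .
\end{equation}

\subsection{Properties of the estimator}
In the next three statements, $K$ is admissible and $\mu,\mu'\in\Sigma$.

\begin{proposition}[Contraction of the bias]\label{prop:bias}
We have $\|R(\mu)-R(\mu')\|_0\le\delta^{1/10}K^{-1}\|\mu-\mu'\|_1$.
\end{proposition}

\begin{proposition}[Variance]\label{prop:variance}
For $|k|<K$,
\[
\Var^\mu(\wh m_k)\le\mathsf V_k:=\frac{e^{2C_1|k|^2\delta^3}}{I_k}\Big(1+C_0\Lambda^{-1/2}+C|k|^{-1/8}+o(1)\Big).
\]
\end{proposition}

For $1\ll|k|\ll\delta^{-3/2}$ and large $\Lambda$, this matches the information bound of Proposition~\ref{prop:fisher}(ii).

\begin{proposition}[Risk]\label{prop:risk}
We have
\[
\E^\mu\|\wh\mu_{K,\Lambda}-\mu\|_\beta^2\le\big(L^2+o(1)\big)K^{-2(\alpha-\beta)}+\sum_{|k|<K}|k|^{2\beta}\big(\lambda_k^2+o(1)\big)\mathsf V_k .
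\]
\end{proposition}

\section{Minimax bounds and hyper-parameter choice}\label{sec:minimax}

Let $K_*$ be the unique solution of
\begin{equation}\label{eq:Kstar}
\sum_k\frac{|k|^{2\alpha}}{I_k}\Big(\big(K_*/|k|\big)^{\alpha-\beta}-1\Big)_+=L^2,
\end{equation}
and define
\[
\cP_n=\sum_k\frac{|k|^{2\beta}}{I_k}\Big(1-\big(|k|/K_*\big)^{\alpha-\beta}\Big)_+,\qquad
\cS_n=T\delta^{(6\alpha+3d-5)/2},\qquad\varrho_n=\frac{\delta^{3/2}}{\sqrt{\log(e+\cS_n)}} .
\]
The number $\cS_n$ is the signal-to-noise ratio at wavelength $\delta^{3/2}$, and $\varrho_n$ is the resolution limit. Finally, let
\[
v_n=\begin{cases}T^{-1}&\text{if }d+2\beta=1,\\ T^{-1}\log T&\text{if }d+2\beta=2,\\ T^{-2(\alpha-\beta)/(2\alpha+d-2)}&\text{if }d+2\beta\ge3.\end{cases}
\]

\begin{theorem}[Minimax rate]\label{th:rate}
Let $d\ge1$, $\alpha>2$ and $\beta\in\{0,1\}$. Under Assumption~\ref{ass:scheme},
\[
\cR_n(\beta)\asymp v_n+\Big(\frac\delta T\Big)^{\frac{2(\alpha-\beta)}{2\alpha+d-1}}+\varrho_n^{2(\alpha-\beta)} .
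\]
The estimator \eqref{eq:estimator} attains this rate with $\Lambda=1$ and $K=\min(K_*,c_1/\varrho_n)$, for a small constant $c_1>0$.
\end{theorem}

\begin{theorem}[Exact constant]\label{th:constant}
Under the assumptions of Theorem~\ref{th:rate}, suppose that $d+2\beta\ge2$ and $\cS_n\to0$. Then
\[
\cR_n(\beta)=(1+o(1))\,\cP_n,
\]
and the maximal risk of $\wh\mu_{K_*,\Lambda}$ is at most $(1+C_0\Lambda^{-1/2}+o(1))\cP_n$. If $d+2\beta\ge3$ and $m=\alpha-\beta$, then
\begin{equation}\label{eq:explicit}
\cR_n(\beta)\sim\frac{2m+q}{q}\,L^{\frac{2q}{2m+q}}\Big(\frac{m\,|\mathbb S^{d-1}|\,\varepsilon_n}{(m+q)(2m+q)}\Big)^{\frac{2m}{2m+q}},\qquad|\mathbb S^{d-1}|=\frac{2\pi^{d/2}}{\Gamma(d/2)},
\end{equation}
in each of the following cases:
\begin{itemize}
\item $T\delta^{2\alpha+d-2}\to0$ (direct regime), with $q=d+2\beta-2$ and $\varepsilon_n=\sigma^2/T$;
\item $T\delta^{2\alpha+d-2}\to\infty$ (tomographic regime), with $q=d+2\beta-1$ and $\varepsilon_n=2\sigma^2\delta/(\sqrt\pi\,T)$.
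\end{itemize}
\end{theorem}

\section{Concluding remarks}\label{sec:remarks}

\subsection*{Comments on the convergence rate}
Let $\tau$ be constant, $\Delta=n^{-\theta}$ with $0<\theta<1$, and $d\ge3$. Theorem~\ref{th:rate} then reads as follows.
\[
\renewcommand{\arraystretch}{1.7}
\begin{array}{l|c|c}
\text{Regime}&\text{Range of }\theta&\text{Order of }\cR_n(0)\\\hline
\text{direct}&\theta\ge\frac4{2\alpha+d+2}&n^{-2\alpha(1-\theta)/(2\alpha+d-2)}\\
\text{tomographic}&\frac8{3(2\alpha+d+1)}\le\theta\le\frac4{2\alpha+d+2}&n^{-2\alpha(1-3\theta/4)/(2\alpha+d-1)}\\
\text{resolution-limited}&\theta<\frac8{3(2\alpha+d+1)}&(n^{3\theta/4}\log n)^{-\alpha}
\end{array}
\]
The best choice is $\theta=8/(3(2\alpha+d+1))$. It gives $\cR_n(0)\asymp n^{-2\alpha/(2\alpha+d+1)}$, and the same is true for $d=2$. This is the rate for $n$ independent noiseless observations in dimension $d+1$.

\subsection*{Comparison with kernel estimators}
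A convolution kernel estimator computed from the noiseless path has Fourier coefficients $h_kT^{-1}\int_0^Te^{-\ii k\cdot X_t}\dd t$. Suppose that the $h_k$ are deterministic, and let $K=T^{1/(2\alpha+d-1)}$. If $|h_k|\le1/2$ for some $|k|\le K$, the squared bias at $\mu=1+c|k|^{-\alpha}\cos(k\cdot x)$ is at least $cK^{-2\alpha}$. Otherwise, since $\E^0e^{\ii k\cdot(X_t-X_0)}\ge e^{-|k|^2t^2/2}$, the variance at $\mu\equiv1$ is at least $c\sum_{|k|\le K}(T|k|)^{-1}\ge cK^{-2\alpha}$. So the maximal risk is at least $cT^{-2\alpha/(2\alpha+d-1)}$. For $d\ge2$ and bounded $\cS_n$, our estimator improves on this by a power of $n$, although it only uses noisy data.

\subsection*{Limitations}
We do not treat the case $\tau^2\lesssim\Delta^3$, nor adaptation to $\alpha$, $\gamma$ or $\tau$, nor the cost of computing $\wt\mu$. When $\cS_n$ does not tend to zero we obtain the rate but not the constant. The proofs use the Gibbs form of the invariant law of \eqref{eq:sde}. They do not decide whether the bounds of \cite{MS24} are optimal for elliptic diffusions.

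\appendix

\section{Proof of Lemma~\ref{lem:girsanov}}
Since $F$ is bounded, for each real $q$ the variable $(\cE^\mu_t)^q$ is at most $C_q$ times the Girsanov density of the force $qF$. This gives the first bound. The second follows from $\dd\cE^\mu=\sigma^{-1}\cE^\mu F\cdot\dd W$ and the Burkholder--Davis--Gundy inequality. For the third, It\^o's isometry gives
\[
\E^0|\cE_t^\mu-\cE_t^{\mu'}|^2\le C\int_0^t\E^0|\cE_s^\mu-\cE_s^{\mu'}|^2\dd s+C\int_0^t\E^0\big[(\cE_s^{\mu'})^2|F-F'|^2(X_s)\big]\dd s .
\]
The last expectation is at most $C$ times the mean of $|F-F'|^2(X_s)$ for the dynamics with force $2F'$, started from the free invariant law. That dynamics has an invariant law with position density proportional to $\mu'^2$, which is bounded above and below. So this mean is at most $C\|F-F'\|_{L^2}^2$. Gronwall's lemma and \eqref{eq:force} conclude the proof. \qed

\section{Proof of Proposition~\ref{prop:fisher}}

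\subsection{Reduction to one free block}
Let $\mu\propto e^u$. The score of the whole trajectory is
\[
e_k(X_0)-\int e_k\mu+\frac1\sigma\int_0^T\nabla e_k(X_t)\cdot\dd W_t .
\]
The square root of the Fisher information is the $L^2$ norm of its conditional expectation given the data. The initial term contributes at most $C$. Conditioning on more variables can only increase the norm of each piece of the stochastic integral.

For (ii), we cut $[0,T]$ into blocks of length $\ell$ and also condition on the values of $Z$ at their endpoints. For (i), we take $\Lambda=1$ and use three such grids, shifted by $\ell/3$. We split the integral into three sums, each running over the middle thirds of the blocks of one grid, and we condition each sum on the endpoints of its own grid. In both cases the time left uncovered is $O(\ell)$ and contributes at most $C|k|\sqrt\ell$.

By the Markov property, the conditional expectation of the integral over a block depends only on the endpoints and the observations of that block. Within one grid these variables are martingale differences with the same second moment. It is therefore enough to study $\E^\mu[S|\cG]$, where
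\[
S=\frac1\sigma\int_{\mathsf I}\nabla e_k(X_t)\cdot\dd W_t,\qquad\cG=\sigma(Z_0,Z_\ell,Y_1,\dots,Y_p),
\]
with $\mathsf I=[0,\ell]$ for (ii) and $\mathsf I=[\ell/3,2\ell/3]$ for (i).

Let $S^0$ be the same integral against the Brownian motion of the free model, so that $|S-S^0|\le C|k|\ell$. With $\bar\cE=\E_z^0[\cE_\ell^\mu|\cG]$, Bayes' formula gives
\[
\big\|\E_z^\mu[S^0|\cG]\big\|_{L^2(\PP_z^\mu)}=\big\|\bar\cE^{-1/2}\,\E_z^0[\cE^\mu_\ell S^0|\cG]\big\|_{L^2(\PP^0_z)}\le\big\|\E_z^0[S^0|\cG]\big\|_{L^2(\PP_z^0)}+C|k|\ell .
\]
Here we used H\"older's inequality, $\|S^0\|_{L^8}\le C|k|\sqrt\ell$, the bound $|\bar\cE^{-1/2}-1|\le\bar\cE^{-1/2}|\bar\cE-1|$, and Lemma~\ref{lem:girsanov}, whose first two bounds pass to $\bar\cE$ by Jensen's inequality. Finally,
\[
S^0=\frac{\sqrt2|k|}\sigma\,\mathrm{Re}\big(e^{\ii(k\cdot X_0+\pi/4)}\,\Xi\big),\qquad\Xi=\int_{\mathsf I}e^{\ii k\cdot(X_t-X_0)}\,\frac k{|k|}\cdot\dd W_t .
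\]
We average over $X_0$, using $\mu\le1+o(1)$, and sum over the blocks. With $\nu=3$ for (i) and $\nu=1$ for (ii), this yields
\begin{equation}\label{eq:reduction}
\sqrt{\cI_k}\le C+C|k|\sqrt{T\delta}+\nu(1+o(1))\frac{|k|}\sigma\sqrt{\frac T\ell}\;\big\|\E^0[\Xi|\cG]\big\|_{L^2(\PP^0)} .
\end{equation}

\subsection{Projection of deterministic integrals}
Fix $Z_0=(x,v)$ and put $\omega=k\cdot v$. In the free model, the components orthogonal to $k$ are independent of the component along $k$. So $W$ and the $\xi_i$ may be taken scalar, and
\[
k\cdot(X_t-X_0)=\omega g(t)+|k|G_t,\qquad G_t=\sigma\int_0^tg(t-s)\dd W_s .
\]
The field $\cG$ is generated by $G_\ell$, $\dot G_\ell$ and the variables $G_{t_i}+\tau\xi_i$. Let $\boldsymbol\zeta=(\zeta_a)_a$ be an orthonormal basis of their linear span, and let $\int\psi_a\dd W$ be the part of $\zeta_a$ that involves $W$. For a function $f$ on $[0,\ell]$ with values in a Hilbert space, define the seminorm
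\[
\sN(f)^2=\sum_a\Big\|\int_0^\ell\psi_a(t)f(t)\dd t\Big\|^2 .
\]
For scalar $f$, $\sN(f)$ is the $L^2$ norm of $\E^0_z[\int f\dd W|\cG]$.

\begin{lemma}\label{lem:N}
For every real $\omega$ and $0\le s\le s'\le\ell$,
\[
\sN(e^{\ii\omega\cdot})\le\sqrt{\ell J(\omega)}+\frac{C_0\sqrt\delta}{1+\delta|\omega|},\qquad\sN\big(\mathbf 1_{[s,s']}e^{\ii\omega\cdot}\big)\le\frac{C\sqrt\delta}{1+\delta|\omega|}.
\]
Moreover, $\Var(G_t|\cG)\ge c\delta^3$ for $\ell/3\le t\le2\ell/3$.
\end{lemma}

\begin{proof}
Let $\varphi\in H^2(0,\ell)$ vanish at both endpoints together with its derivative, and let
\[
O_\varphi=\int_0^\ell\cL\varphi\,\dd W-\frac\sigma\tau\sum_{i=1}^p\varphi(t_i)\xi_i .
\]
Then $\E[G_tO_\varphi]=\sigma\varphi(t)$, so $O_\varphi$ is orthogonal to all the generators of $\cG$. Note that $\sigma^2/\tau^2=\Delta\delta^{-4}$. If $\varphi$ is a bump equal to $1$ on the middle third, then $\Var(O_\varphi)\le C\delta^{-3}$, and the Cauchy--Schwarz inequality gives the last claim.

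Next, $\sN(f)$ is at most the $L^2$ norm of $\int f\dd W-O_\varphi$. An arbitrary $\varphi\in H^2$ can be brought to the required form by subtracting, at each endpoint, its tangent line multiplied by a smooth cut-off of width $\delta/2$. Hence, for every $\varphi\in H^2$,
\[
\sN(f)\le\Big(\|f-\ddot\varphi\|_{L^2}^2+\delta^{-4}\ell\|\varphi\|_\infty^2\Big)^{1/2}+C_0\delta^{-3/2}\big(\|\varphi\|_\infty+\delta\|\dot\varphi\|_\infty\big),
\]
where the friction term $\gamma\dot\varphi$ has been absorbed in the last summand.

For $f=e^{\ii\omega\cdot}$, take $\varphi=-\delta^4\omega^2J(\omega)f$. Then $f-\ddot\varphi=J(\omega)f$, and the first bracket equals $\ell J(\omega)^2(1+\delta^4\omega^4)=\ell J(\omega)$. Also $\|\varphi\|_\infty+\delta\|\dot\varphi\|_\infty\le C_0\delta^2/(1+\delta|\omega|)$. This proves the first bound.

For $f=\mathbf 1_{[s,s']}e^{\ii\omega\cdot}$, take $\varphi=0$ if $\delta|\omega|\le1$. Otherwise take the second primitive of $f$, which satisfies $|\dot\varphi|\le2/|\omega|$ and $|\varphi|\le2\ell/|\omega|$.
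\end{proof}

\subsection{Completion of the proof}
Write $\E^0_z[G_t|\cG]=h_t\cdot\boldsymbol\zeta$ and $s_t^2=\Var(G_t|\cG)$. Then
\[
\E_z^0\big[e^{\ii k\cdot(X_t-X_0)}\big|\cG\big]=e^{\ii\omega t}\phi_t(\boldsymbol\zeta),\qquad\phi_t=\exp\Big(\ii\omega(g(t)-t)+\ii|k|h_t\cdot\boldsymbol\zeta-\tfrac12|k|^2s_t^2\Big).
\]
We regard $\phi_t$ as an element of the Hilbert space $\mathbb H$ with squared norm $\E|\phi(\boldsymbol\zeta)|^2+\E|\nabla\phi(\boldsymbol\zeta)|^2$. Let $f(t)=\mathbf 1_{\mathsf I}(t)e^{\ii\omega t}\phi_t$ and $f_a=\int\psi_af$.

For a smooth test function $\Theta$, the duality between the It\^o integral and the Malliavin derivative gives $\E[\Xi\,\Theta(\boldsymbol\zeta)]=\sum_a\E[f_a\partial_a\Theta]$. Hence $\E^0_z[\Xi|\cG]=\sum_a(\zeta_af_a-\partial_af_a)$. The second moment of this Gaussian divergence is $\sum_a\E|f_a|^2+\sum_{a,a'}\E[\partial_{a'}f_a\,\overline{\partial_af_{a'}}]$; see \cite[Section~1.3]{Nua06}. Therefore
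\[
\big\|\E_z^0[\Xi|\cG]\big\|_{L^2(\PP^0_z)}\le\sN(f).
\]
Writing $\mathsf I=[s_0,s_1]$ and $\phi_t=\phi_{s_0}+\int_{s_0}^t\dot\phi_s\dd s$, Minkowski's inequality gives
\begin{equation}\label{eq:abel}
\sN(f)\le\|\phi_{s_0}\|_{\mathbb H}\,\sN(\mathbf 1_{\mathsf I}e^{\ii\omega\cdot})+\int_{\mathsf I}\|\dot\phi_s\|_{\mathbb H}\,\sN(\mathbf 1_{[s,s_1]}e^{\ii\omega\cdot})\,\dd s .
\end{equation}
Since $\|G_t\|_{L^2}+\delta\|\dot G_t\|_{L^2}\le C\delta^{3/2}$, we have $|h_t|+\delta|\dot h_t|\le C\delta^{3/2}$ and $|\partial_t(s_t^2)|\le C\delta^2$. With $y=|k|\delta^{3/2}$, it follows that
\[
\|\phi_t\|_{\mathbb H}\le C(1+y)e^{-|k|^2s_t^2/2},\qquad\delta\|\dot\phi_t\|_{\mathbb H}\le C(1+y)(y+y^2+\delta^2|\omega|)e^{-|k|^2s_t^2/2}.
\]
We insert these bounds and Lemma~\ref{lem:N} in \eqref{eq:abel}. In case (i) we have $s_t^2\ge c\delta^3$ on $\mathsf I$. In case (ii) we have $\phi_0=1$ and $y=o(1)$. We obtain, respectively,
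\[
\sN(f)\le\frac{Ce^{-cy^2}\sqrt\delta}{1+\delta|\omega|}+C\delta^{3/2},\qquad\sN(f)\le\sqrt{\ell J(\omega)}+\frac{(C_0+o(1))\sqrt\delta}{1+\delta|\omega|}+C\delta^{3/2}.
\]
Now take the $L^2$ norm in $\omega\sim\mathcal N(0,|k|^2)$ and use \eqref{eq:Jbar} and \eqref{eq:reduction}. Up to the additive error $C+C|k|\sqrt{T\delta}$, the quantity $\sqrt{\cI_k}$ is at most $Ce^{-cy^2}\sqrt{I_k}$ in case (i), and at most $(1+C_0\Lambda^{-1/2}+o(1))\sqrt{I_k}$ in case (ii). For $|k|\le\delta^{-3/2}\log n$,
\[
T|k|^2\delta/I_k\le C\delta(1+\delta|k|)\le\delta^{1/3},
\]
and $I_k\ge cT\to\infty$. This proves (i). Since $\cI_k$ does not depend on $\Lambda$, letting $\Lambda\to\infty$ proves (ii). \qed

\section{Proof of Proposition~\ref{prop:blind}}\label{app:blind}

\subsection{Outline of the proof}
The coordinates are independent under $\mu_\pm$, and only the law of the first one changes. We may thus assume $d=1$. In this appendix $\|\cdot\|$ is the total variation distance, and blocks have length $\ell_1=\lceil1/\Delta\rceil\Delta\in[1,2]$. Let $\mathsf z_j=Z_{j\ell_1}$, and let $\mathsf y_j$ be the vector of observations made during $((j-1)\ell_1,j\ell_1]$. Denote by $Q_\pm(z;\mathsf y,z')$ the density of $(\mathsf y_1,\mathsf z_1)$ given $\mathsf z_0=z$, and by $Q_0$ its analogue for the free motion.

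These kernels commute with a common translation of all positions and observations by a multiple of $2\pi$. Modulo such translations, the law of a stretch of $m$ blocks does not depend on where the stretch starts. It has the density $\rho_\pm(z_0)\prod_{j\le m}Q_\pm(z_{j-1};\mathsf y_j,z_j)$, where $\rho_\pm$ is the periodic extension of the invariant density. Conditional laws given the observations of a stretch are computed from this density.

Take $m=\lceil10\log n\rceil$ and let
\[
\varepsilon_1=\max_\pm\E^{\mu_\pm}\big\|\PP^{\mu_\pm}(\mathsf z_m\in\cdot\,|\,\mathsf z_0,\mathsf y_{1:m})-\PP^{\mu_\pm}(\mathsf z_m\in\cdot\,|\,\mathsf y_{1:m})\big\| .
\]
Let $\varepsilon_2$ be the distance between the two laws of $\mathsf y_{1:m+1}$ modulo translations, and $\varepsilon_3$ the distance between the two laws of $(\mathsf z_0,\mathsf y_{1:m})$.

Let $q_\pm$ be the conditional law of $\mathsf y_{m+1}$ given $\mathsf y_{1:m}$. Define an auxiliary process by drawing $(\mathsf z_0,\mathsf y_{1:m})$ under $\mu_+$ and continuing as a Markov chain of order $m$ with kernel $q_+$. Under $\mu_\pm$ and for $j\ge m$, the law of $\mathsf y_{j+1}$ given $(\mathsf z_0,\mathsf y_{1:j})$ is an average of its laws given $(\mathsf z_{j-m},\mathsf y_{j-m+1:j})$. Its mean distance to $q_\pm(\cdot|\mathsf y_{j-m+1:j})$ is therefore at most $\varepsilon_1$. The mean distance between $q_+$ and $q_-$ is at most $2\varepsilon_2$. Coupling each model step by step with the auxiliary process, we see that the distance to be bounded is at most
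\[
\varepsilon_3+2n(\varepsilon_1+\varepsilon_2).
\]
We now show that $\varepsilon_3\to0$ and that $\varepsilon_1,\varepsilon_2\le n^{-2}$.

\subsection{Bounds on $\varepsilon_2$ and $\varepsilon_3$}
Let $u(x)=a\cos(\kappa x)$ and $H=(m+1)\ell_1$. The density of the trajectory on $[0,H]$ under $\mu_\pm$, with respect to $\PP^0$, is $e^{\pm\mathsf A-\mathsf B}/\int e^u$, where
\[
\mathsf A=u(X_0)+\frac1\sigma\int_0^Hu'(X_t)\dd W_t,\qquad\mathsf B=\frac1{2\sigma^2}\int_0^Hu'(X_t)^2\dd t .
\]
Here $\int e^u=\int e^{-u}\ge1$. Since $\sqrt H\|u'\|_\infty=o(\delta)$, the variable $\mathsf A/\delta$ is uniformly sub-Gaussian and $0\le\mathsf B\le\delta$. This gives $\varepsilon_3\le C\delta$.

Next, $\varepsilon_2\le\E^0\big|\E^0[e^{-\mathsf B}\sinh\mathsf A\,|\,\mathsf y_{1:m+1}]\big|$. Fix an integer $r\ge3/\epsilon_0$. Up to an $L^1$ error $C_r\delta^r\le C_rn^{-3}$, the variable $e^{-\mathsf B}\sinh\mathsf A$ is a linear combination of the products $\mathsf A^i\mathsf B^j$ with $i,j<r$ and $i$ odd. Since $X$ is of class $\mathcal C^1$ and $\sigma\dd W=\dd V+\gamma V\dd t$,
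\[
\mathsf A=u(X_0)+\sigma^{-2}\Big(\big[u'(X_t)V_t+\gamma u(X_t)\big]_0^H-\int_0^Hu''(X_t)V_t^2\dd t\Big).
\]
Thus $\mathsf A$ contains only the harmonics $e^{\pm\ii\kappa X}$, while $\mathsf B$ contains only $1$ and $e^{\pm2\ii\kappa X}$. As $a\kappa^2\le1$, each product $\mathsf A^i\mathsf B^j$ is an integral, against a complex measure of total variation at most $C_rH^{2r}$, of terms of the form
\[
\Pi(V_{s_1},\dots,V_{s_{2r}})\exp\Big(\ii\kappa\sum_{l=1}^{2r}\nu_lX_{s_l}\Big).
\]
Here $\Pi$ is a monomial of degree at most $2r$, and the $\nu_l$ are integers whose sum is odd.

Under $\PP^0$ and given the observations, the path is Gaussian. Its squared Cameron--Martin norm is $\dot\varphi(0)^2+\cQ_{(0,H]}(\varphi)$, where
\[
\cQ_{\mathsf I}(\varphi)=\sigma^{-2}\int_{\mathsf I}|\cL\varphi|^2+\tau^{-2}\sum_{t_i\in\mathsf I}\varphi(t_i)^2 .
\]
Let $\eta$ be a smooth bump supported in $[-1,1]$ and equal to $1$ near $0$, and take
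\[
\varphi(t)=1-\prod_{l=1}^{2r}\big(1-\eta((t-s_l)/\delta)\big).
\]
Its squared Cameron--Martin norm is at most $C_r\delta^{-3}$. Conditionally on the observations, we can therefore write $X=\zeta\varphi+X^\perp$, where $\zeta$ is Gaussian with variance at least $\delta^3/C_r$ and is independent of $X^\perp$. Since $\varphi(s_l)=1$ and $\dot\varphi(s_l)=0$, the monomial $\Pi$ does not depend on $\zeta$, whereas the exponential contains the factor $\exp(\ii\kappa\zeta\sum_l\nu_l)$ with $\sum_l\nu_l\ne0$. Integrating over $\zeta$, we get
\[
\varepsilon_2\le C_rn^{-3}+C_rH^{2r}\exp\big(-\kappa^2\delta^3/(2C_r)\big).
\]
Since $\kappa^2\delta^3\ge A^2\log n$, this is at most $n^{-2}$ if $A$ is large enough.

\subsection{Bound on $\varepsilon_1$}
\textit{Step 1: the free filter forgets within one block.} Under $\PP^0_z$, the law of $\mathsf z_1$ given $\mathsf y_1=\mathsf y$ is of the form $\mathcal N(\Phi z+\Phi'\mathsf y,\Gamma)$. The vector $\Phi z$ is the final state of the path $\varphi$ that minimizes $\cQ_{(0,\ell_1]}$ among paths with initial state $z$. The number $z'^\top\Gamma^{-1}z'$ is the least cost of a path from the state $0$ to the state $z'$. Testing with a cubic polynomial gives $|\Gamma^{-1}|\le C\delta^{-4}$.

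Put $|(x,v)|_\delta^2=\delta^{-3}(x^2+\delta^2v^2)$. On an interval $\mathsf I$ of length $\delta$, every path satisfies
\begin{equation}\label{eq:observ}
\sup_{\mathsf I}|(\varphi,\dot\varphi)|_\delta^2\le C\,\cQ_{\mathsf I}(\varphi).
\end{equation}
Indeed, $(\varphi,\dot\varphi)$ is within $|\cdot|_\delta$-distance $C\cQ_{\mathsf I}(\varphi)^{1/2}$ of the state of an element of the two-dimensional kernel of $\cL$. On this kernel, the left side of \eqref{eq:observ} is comparable to $\delta^{-4}\Delta\sum_{t_i\in\mathsf I}\varphi(t_i)^2$, because $\Delta/\delta\to0$.

Conversely, any state $z$ can be steered to $0$ in time $\delta$ at cost at most $C|z|^2_\delta$. Let $E(t)=\cQ_{(t,\ell_1]}(\varphi)$ for the minimizing path. By optimality and \eqref{eq:observ},
\[
E(t)\le C|(\varphi,\dot\varphi)(t)|_\delta^2\le C'\big(E(t)-E(t+\delta)\big),\qquad t\le\ell_1-\delta .
\]
So $E(t+\delta)\le(1-c)E(t)$. Applying \eqref{eq:observ} to the last interval gives $|\Phi|\le Ce^{-c/\delta}$.

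Let $q_0(z;\mathsf y)$ be the free density of $\mathsf y_1$. Let $\mathsf b(\mathsf y;\cdot)$ be the density of $\mathcal N(\Phi(y^{(1)},0)+\Phi'\mathsf y,\Gamma)$, where $y^{(1)}$ is the first entry of $\mathsf y$. The kernel
\[
Q_*(z;\mathsf y,z')=q_0(z;\mathsf y)\,\mathsf b(\mathsf y;z')
\]
commutes with translations. For $z=(x,v)$, the bounds on $\Phi$ and $\Gamma^{-1}$ and the inequality $\tau\le n$ give
\[
\|Q_0(z;\cdot)-Q_*(z;\cdot)\|\le C\delta^{-2}e^{-c/\delta}(1+|v|+\tau)\le n^{-4}(1+|v|).
\]

\medskip\noindent\textit{Step 2: splitting the kernel.} Fix a sign and write $Q=Q_\pm$. Since $\|u'\|_\infty\le\delta$, we have $\PP_z^0(\cE^{\mu_\pm}_{\ell_1}<0.9)\le e^{-c/\delta^2}$. Hence $Q\wedge(0.9\,Q_*)$ has mass $0.9-\epsilon(z)$, where $0\le\epsilon(z)\le2n^{-4}(1+|v|)$. The Markov kernel
\[
\wt Q=0.9\,Q_*+0.1\,\frac{Q-Q\wedge(0.9\,Q_*)}{0.1+\epsilon(z)}
\]
is within distance $\epsilon(z)$ of $Q(z;\cdot)$. Replacing $Q$ by $\wt Q$ thus changes the law of $m$ blocks by at most $Cmn^{-4}$. It changes the expectation that defines $\varepsilon_1$ by at most four times this amount.

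\medskip\noindent\textit{Step 3: exchange of two copies.} Realize the chain with kernel $\wt Q$ by means of independent Bernoulli variables $\iota_j$ of mean $0.9$, using $Q_*$ at step $j$ when $\iota_j=1$. Given $\mathsf y_{1:m}$, draw two independent copies $(\mathsf z_j,\iota_j)_j$ and $(\mathsf z'_j,\iota'_j)_j$ of the hidden variables. We have to bound the mean distance between the conditional laws of $(\mathsf z_0,\mathsf z_m)$ and $(\mathsf z_0,\mathsf z_m')$.

Let $\Omega$ be the event that $\iota_j=\iota'_j=1$ for some $j\le m$. On $\Omega$, take the first such $j$ and exchange $(\mathsf z_j,\iota_{j+1},\mathsf z_{j+1},\dots)$ between the two copies. This map is an involution. It preserves the joint density, because $Q_*$ is the product of a function of $(z,\mathsf y)$ and a function of $(\mathsf y,z')$. So the two conditional laws coincide on $\Omega$, and their mean distance is at most $\PP(\Omega^c)$.

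On $\Omega^c$, one of the copies has at least $m/2$ indices with $\iota_j=0$. Unconditionally, each copy has the law of the original chain. Therefore $\PP(\Omega^c)\le2\cdot2^m(0.1)^{m/2}\le2n^{-4}$. With Step~2, this gives $\varepsilon_1\le n^{-2}$. \qed

\section{Proof of the results of Section~\ref{sec:estimation}}

The statistics $\Psi_{k,j}$ are invariant under translations by $2\pi\Z^d$, so they form a stationary sequence. We use a two-sided stationary version of the process, shift time so that the current block is $[0,\ell]$, and drop the index $j$ when possible. Put $\omega=k\cdot\wh v$ and $\eta_t=X_t-\wh x-t\wh v$.

Under $\PP^0$, the vectors $V_t$, $\wh v$ and $\eta_t$ are centered and jointly Gaussian, with independent and identically distributed coordinates. The prediction is exact for uniform motions, $\E^0|V_t-V_s|^2\le C|t-s|$, and the averaged noise has variance $2\tau^2/p\le C\delta^3$. Therefore
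\begin{equation}\label{eq:prediction}
\delta^2\,\E^0|\wh v-V_t|^2+\E^0|\eta_t|^2\le C\delta^3,\qquad0\le t\le\ell .
\end{equation}
In particular $\omega$ has variance $(1+o(1))|k|^2$, and $\E^0J(\omega)=(1+o(1))\bar J_k$. We also set
\begin{equation}\label{eq:phi}
\phi_k(t):=\wt w_k(t)e^{\ii k\cdot X_t}=\sum_ib(t-t_i)\chi(t_i/\ell)\,J(\omega)\,e^{\ii(t-t_i)\omega}e^{\ii k\cdot\eta_t},
\end{equation}
so that $|\phi_k(t)|\le J(\omega)$.

\subsection{Proof of Lemma~\ref{lem:response}}
By \eqref{eq:prediction}, $\eta_t=r_t\wh v+\eta_t^\perp$, where $|r_t|\le C\delta^{3/2}$ and $\eta_t^\perp$ is independent of $\wh v$ with variance at most $C\delta^3$. If $b(t-t_i)\ne0$, then $r=t-t_i+r_t$ is $o(\delta)$, and
\[
\E^0\big[J(\omega)e^{\ii(t-t_i)\omega}e^{\ii k\cdot\eta_t}\big]=\E^0[J(\omega)\cos(r\omega)]\;\E^0\big[e^{\ii k\cdot\eta_t^\perp}\big].
\]
The second factor is real and at least $e^{-C_1|k|^2\delta^3}$. Since $J(\omega)(1-\cos r\omega)\le C(r/\delta)^2(1+\delta|\omega|)^{-2}$, the first factor is $(1+o(1))\bar J_k$ by \eqref{eq:Jbar}. We integrate \eqref{eq:phi} over $t$ and use $\frac\Delta\ell\sum_i\chi(t_i/\ell)\to\int\chi$. \qed

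\subsection{Proof of Proposition~\ref{prop:bias}}
By \eqref{eq:acc}, $\Psi_{k,j}=A_{k,j}+M_{k,j}$, where
\[
A_k=\frac{-\ii}{\ell|k|^2}\int_0^\ell\wt w_k(t)\,k\cdot F(X_t)\dd t,\qquad M_k=\frac{-\ii}{\ell|k|^2}\,k\cdot\Big(\sigma\int_0^\ell\wt w_k\,\dd W+\tau\sum_{i=1}^p(D_i^*w_k)\xi_i\Big).
\]
The function $w_k$ is determined by the observations made up to time $0$. Hence the $M_{k,j}$ are martingale differences, and $c_k\E^\mu\wh m_k=\E^\mu A_k$.

Fix $t\in[0,\ell]$ and run the process backward from time $t$ to time $-\ell$. Under $\PP^0$, the position $x=X_t$ is uniform on $\T^d$. It is independent of the collection $\varpi$ formed by $V_t$, the Brownian motion driving the reversed process, and the measurement errors. The variable $\phi_k(t)$ is a function of $\varpi$ alone. By reversibility, the law of $(x,\varpi)$ under $\PP^\mu$ has density $\mu(x)\overleftarrow\cE^\mu$ with respect to its law under $\PP^0$. Here $\overleftarrow\cE^\mu$ is a Girsanov density over a time at most $2\ell$, and $\E^0[\overleftarrow\cE^\mu|x,V_t]=1$. Since $\mu F=\nabla\mu$,
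\[
\E^\mu\big[\wt w_k(t)F(X_t)\big]=\ii k\,\mu_k\,\E^0\phi_k(t)+\E^0\Big[e^{-\ii k\cdot x}\phi_k(t)\,\nabla\mu(x)\big(\overleftarrow\cE^\mu-1\big)\Big].
\]
The first term contributes exactly $c_k\mu_k$ to $\E^\mu A_k$.

In the second term we may subtract from $\phi_k(t)$ any function of $V_t$. We subtract the right side of \eqref{eq:phi} with $\omega$ replaced by $k\cdot V_t$ and $\eta_t$ by $0$, and call the result $\phi_k^\circ(t)$. On the one hand, $|\phi_k^\circ(t)|\le J(\omega)+J(k\cdot V_t)$. On the other hand, $|J'|\le C\delta$ and $\Delta\le\delta$ give $|\phi_k^\circ(t)|\le C|k|(\delta|\wh v-V_t|+|\eta_t|)$. By \eqref{eq:prediction},
\[
\E^0|\phi_k^\circ(t)|^2\le C\min\big(\bar J_k,|k|^2\delta^3\big).
\]

Let $H(t;x,\varpi)=\nabla\mu(x)(\overleftarrow\cE^\mu-1)-\nabla\mu'(x)(\overleftarrow\cE^{\mu'}-1)$, and let $H_k(t;\varpi)$ be its Fourier coefficients in $x$. Parseval's identity and Lemma~\ref{lem:girsanov} give
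\[
\sum_k\E^0|H_k(t)|^2\le\E^0|H(t)|^2\le C\delta\|\mu-\mu'\|_1^2 .
\]
By the Cauchy--Schwarz inequality,
\[
|R_k(\mu)-R_k(\mu')|^2\le\frac1{c_k^2|k|^2}\cdot\frac1\ell\int_0^\ell\E^0|\phi_k^\circ(t)|^2\;\E^0|H_k(t)|^2\,\dd t .
\]
For admissible $K$ and $|k|<K$, Lemma~\ref{lem:response} yields $c_k^{-2}\le C\delta^{-1/10}(1+\delta|k|)^2$. Summing over $k$,
\[
\|R(\mu)-R(\mu')\|_0^2\le C\delta^{-1/10}\sup_k\min\Big(\frac{\delta(1+\delta|k|)}{|k|^2},\ \delta^4(1+\delta|k|)^2\Big)\|\mu-\mu'\|_1^2 .
\]
We use the first bound in the minimum for $|k|\ge\delta^{-4/3}$ and the second otherwise. The supremum is then at most $C\delta^{10/3}$. Since $K^2\le\delta^{-3}\log n$, we have $CK^2\delta^{10/3-1/10}\le C\delta^{7/30}\log n\le\delta^{1/5}$. \qed

\subsection{Proof of Proposition~\ref{prop:variance}}
\textit{The martingale part.} We have $|\wt w_k|\le J(\omega)$ and $|\ddot w_k-\gamma\dot w_k|\le J(\omega)(|\omega|+C_0\Lambda^{1/2}/\ell)^2$. Since $\tau^2p\Delta^2=\sigma^2\delta^4\ell$, \eqref{eq:acc} shows that the conditional variance of $M_k$ is at most
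\[
\frac{\sigma^2J(\omega)^2}{\ell|k|^2}\Big(1+\big(\delta|\omega|+C_0\Lambda^{-1/2}\big)^4\Big)\le\big(1+C_0\Lambda^{-1/2}\big)\frac{\sigma^2J(\omega)}{\ell|k|^2}.
\]
Under $\PP^0$, $\omega$ is independent of the position at time $-\ell$. Lemma~\ref{lem:girsanov} and the Cauchy--Schwarz inequality therefore give $|\E^\mu J(\omega)-\E^0J(\omega)|\le C(\delta\bar J_k)^{1/2}$. This is $o(\bar J_k)$, because $\delta(1+\delta K)\to0$. As $n_p\ell\sim T$,
\begin{equation}\label{eq:varM}
\Var^\mu\Big(\frac1{n_p}\sum_jM_{k,j}\Big)\le\big(1+C_0\Lambda^{-1/2}+o(1)\big)\frac{\sigma^2a_k^2}T,\qquad a_k^2:=\frac{\bar J_k}{|k|^2}.
\end{equation}

\medskip\noindent\textit{The remaining part.} Since $F$ is bounded, $\E^\mu|A_k|^2\le Ca_k^2$. Let $s=\max(\ell,|k|^{-1/2})$ and $G(z)=\E^\mu[A_k|Z_{-\ell-s}=z]$. We claim that
\begin{equation}\label{eq:G}
\|G\|_{L^2(\rho_\mu)}\le Ca_k\sqrt s .
\end{equation}
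Write $z=(x,v)$ and $G(z)=\E^0_z[\cE^\mu A_k]$, where the motion starts at time $-\ell-s$. By Lemma~\ref{lem:girsanov} and the Lipschitz property of $F$,
\[
\E_z^0|\cE^\mu F(X_t)-F(x)|^2\le Cs(1+|v|^2),\qquad0\le t\le\ell .
\]
Replacing $\cE^\mu F(X_t)$ by $F(x)$ thus changes $G(z)$ by a quantity whose square is at most
\[
Cs|k|^{-2}(1+|v|^2)\,\E_z^0J(\omega).
\]
The integral of this bound over $z$ is at most $Csa_k^2$. Indeed, $\E^0[|V_{-\ell-s}|^2\,|\,\omega]\le C(1+\omega^2/|k|^2)$, and $\omega^2$ and $J(\omega)$ are negatively correlated.

It remains to bound $\E_z^0\wt w_k(t)$. Given $z$ and $V_{-\ell}$, the position $X_{-\ell}$ is Gaussian with covariance at least $cs^3I_d$. Moreover, $\wt w_k(t)e^{\ii k\cdot X_{-\ell}}$ depends only on $V_{-\ell}$ and on the noises after time $-\ell$. Hence $|\E_z^0\wt w_k(t)|\le e^{-c|k|^2s^3}\E_z^0J(\omega)$. Since $|k|^2s^3\ge1/s$, this proves \eqref{eq:G}.

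For $(j-2)\ell\ge s$, the Markov property, \eqref{eq:hypo} and \eqref{eq:G} give
\[
|\Cov^\mu(A_{k,0},A_{k,j})|\le Ca_k^2\sqrt s\,e^{-c((j-2)\ell-s)}.
\]
There are $O(s/\ell)$ other lags, and each has covariance at most $Ca_k^2$. So the variance of $n_p^{-1}\sum_jA_{k,j}$ is at most $Ca_k^2\sqrt s/T$. We add the standard deviations of the two parts, use \eqref{eq:varM} and $s^{1/4}\le|k|^{-1/8}+o(1)$, and divide by the bound on $c_k$ from Lemma~\ref{lem:response}. \qed

\subsection{Proof of Proposition~\ref{prop:risk}}
Let $\epsilon_k=\wh m_k-\E^\mu\wh m_k$ for $|k|<K$, and $\epsilon_k=0$ otherwise. The contrast at $\mu$ equals $\|\epsilon\|_1$. The definition of $\wt\mu$, the bound $\|\wt\mu-\mu\|_\alpha\le2L$ and Proposition~\ref{prop:bias} give
\[
\|\wt\mu-\mu\|_1\le2\|\epsilon\|_1+(1+2L)K^{1-\alpha}+\delta^{1/10}\|\wt\mu-\mu\|_1 .
\]
We absorb the last term in the left side and apply Proposition~\ref{prop:bias} again. Since $K^{\beta-1}\|\epsilon\|_1\le\|\epsilon\|_\beta$,
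\[
\|R(\wt\mu)-R(\mu)\|_\beta\le C\delta^{1/10}\big(\|\epsilon\|_\beta+K^{\beta-\alpha}\big).
\]
This bounds the distance between $\wh\mu_{K,\Lambda}$ and the function with coefficients $\lambda_k(\mu_k+\epsilon_k)$. That function has squared bias at most $L^2K^{-2(\alpha-\beta)}$ and variance at most $\sum_k|k|^{2\beta}\lambda_k^2\mathsf V_k$. Minkowski's inequality concludes the proof. \qed

\section{Proof of the results of Section~\ref{sec:minimax}}

\subsection{Preliminary results}
Let $m=\alpha-\beta$, and let $\lambda_k^*$ denote the weights in \eqref{eq:estimator} for $K=K_*$. Equation \eqref{eq:Kstar} can be rewritten as
\begin{equation}\label{eq:pinsker}
L^2K_*^{-2m}=\sum_k|k|^{2\beta}\lambda_k^*(1-\lambda_k^*)/I_k .
\end{equation}
By \eqref{eq:Jbar}, $I(r)\asymp Tr^2/(1+\delta r)$. Hence \eqref{eq:Kstar} gives $K_*^{2\alpha+d}\asymp I(K_*)$, that is,
\begin{equation}\label{eq:orderK}
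K_*\asymp\min\Big(T^{\frac1{2\alpha+d-2}},(T/\delta)^{\frac1{2\alpha+d-1}}\Big),\qquad\text{where }\ (T/\delta)^{\frac1{2\alpha+d-1}}=\delta^{-3/2}\cS_n^{\frac1{2\alpha+d-1}} .
\end{equation}
The second term of the minimum is the smaller one exactly when it exceeds $1/\delta$. Since $\lambda_k^*\ge1/2$ for $|k|\le K_*/2$,
\begin{equation}\label{eq:orderP}
\cP_n\asymp\sum_{|k|<K_*}\frac{|k|^{2\beta}}{I_k}\asymp v_n+K_*^{-2m}\asymp v_n+(\delta/T)^{\frac{2m}{2\alpha+d-1}} .
\end{equation}
We also note that $\cS_n\asymp I(r)/r^{2\alpha+d}$ at $r=\delta^{-3/2}$.

\begin{lemma}\label{lem:bayes}
Let $\pi_k\ge0$ vanish for $|k|>n^2$. Suppose that $\sum_k|k|^{2\alpha}\pi_k^2\le L^2$ and that $\max_k|k|^{2\alpha}\pi_k^2\le n^{-c}$ for some $c>0$. Then, for some $c'>0$,
\[
\cR_n(\beta)\ge(1-o(1))\sum_{k:\,\pi_k>0}\frac{|k|^{2\beta}}{\pi_k^{-2}+\cI_k}-e^{-n^{c'}} .
\]
\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1/4)$. Let the $\zeta_k$ be independent, with a common smooth, symmetric and compactly supported density that has variance at most $1-\varepsilon$ and Fisher information at most $1+2\varepsilon$. Put $\vartheta_k=\pi_k\zeta_k$, $u=\sum_k\vartheta_ke_k$ and $\mu=e^u/\int e^u$.

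Splitting the sum at $|k|=n^{c/(2d)}$ and using $\alpha>2$, we see that $\sum_k|k|^4\pi_k^2$ is polynomially small. We apply Hoeffding's inequality to $\|u\|_\alpha^2$, and to $u$ and its first two derivatives on a polynomially fine grid of $\T^d$. For some $c'>0$, the event
\[
\Omega=\big\{\|u\|_\alpha^2\le(1-\varepsilon/2)L^2,\ \|u\|_{\mathcal C^2}\le1/\log n\big\}
\]
then has probability at least $1-e^{-2n^{c'}}$. The standard product estimate
\[
\|f_1f_2\|_{H^\alpha}\le C\big(\|f_1\|_\infty\|f_2\|_{H^\alpha}+\|f_2\|_\infty\|f_1\|_{H^\alpha}\big)
\]
gives $\|u^j\|_\alpha\le(C\|u\|_\infty)^{j-1}\|u\|_\alpha$. On $\Omega$ we thus have $\|\mu\|_\alpha\le(1+o(1))\|u\|_\alpha$, so that $\mu\in\Sigma$.

Let $\psi_k=\langle\mu,e_k\rangle$, and let $\cI_k(\vartheta)$ be the Fisher information for $\vartheta_k$. The van Trees inequality \cite{GL95} states that, for any estimator $\wh\psi_k$ and with expectations taken over both the prior and the data,
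\[
\E(\wh\psi_k-\psi_k)^2\ge\frac{(\E\,\partial_{\vartheta_k}\psi_k)^2}{(1+2\varepsilon)\pi_k^{-2}+\E\,\cI_k(\vartheta)} .
\]
Here $\partial_{\vartheta_k}\psi_k=\int e_k^2\mu-\psi_k^2$ is nonnegative, and equals $1+o(1)$ on $\Omega$. On $\Omega$ we have $\cI_k(\vartheta)\le\cI_k$. For every $\vartheta$, the information of the whole trajectory gives $\cI_k(\vartheta)\le C(1+T|k|^2)$. Hence $\E\,\cI_k(\vartheta)\le\cI_k+1$, and the additional $1$ is negligible compared with $\pi_k^{-2}$.

Finally, $|\psi_k|\le\sqrt2$, so we may assume $|\wh\psi_k|\le\sqrt2$. The loss on the frequencies $|k|\le n^2$ is then polynomially bounded, and $\Omega^c$ contributes at most $e^{-n^{c'}}$ to the Bayes risk. We sum over $k$ and let $\varepsilon\to0$.
\end{proof}

We first apply this lemma with
\[
\pi_k^2=I_k^{-1}\big((K_*/|k|)^m-1\big)_+\mathbf 1_{\{|k|\le\delta^{-3/2}\}} .
\]
The condition on the sum holds by \eqref{eq:Kstar}. Since $r^2/I(r)$ is increasing, $|k|^{2\alpha}\pi_k^2\le K_*^{2\alpha}/I(K_*)\lesssim K_*^{-d}$, which is polynomially small. Moreover $(\pi_k^{-2}+I_k)^{-1}=\lambda_k^*/I_k$ whenever $\pi_k>0$. By Proposition~\ref{prop:fisher}(i),
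\begin{equation}\label{eq:lower}
\cR_n(\beta)\gtrsim\sum_{|k|\le\delta^{-3/2}}|k|^{2\beta}\lambda_k^*/I_k .
\end{equation}

\subsection{Proof of Theorem~\ref{th:constant}}
If $\cS_n\to0$, then $K_*\delta^{3/2}\to0$ by \eqref{eq:orderK}. The sum in \eqref{eq:lower} then equals $\cP_n$. Using Proposition~\ref{prop:fisher}(ii) in place of (i), we get $\cR_n(\beta)\ge(1-o(1))\cP_n$.

For the upper bound, $K_*$ is admissible for every fixed $\Lambda$, and the exponential factor in $\mathsf V_k$ is $1+o(1)$. Since $d+2\beta\ge2$, we have $T\cP_n\to\infty$, while each fixed frequency contributes $O(1/T)$. The terms $C|k|^{-1/8}$ in $\mathsf V_k$ therefore contribute $o(\cP_n)$. By Proposition~\ref{prop:risk} and \eqref{eq:orderP}, the maximal risk of $\wh\mu_{K_*,\Lambda}$ is at most
\[
\big(1+C_0\Lambda^{-1/2}\big)\Big(L^2K_*^{-2m}+\sum_k|k|^{2\beta}(\lambda_k^*)^2/I_k\Big)+o(\cP_n).
\]
The large bracket equals $\cP_n$ by \eqref{eq:pinsker}. Letting $\Lambda\to\infty$ proves that $\cR_n(\beta)\sim\cP_n$.

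In the two explicit cases, $K_*\delta$ tends to $0$ and to $\infty$ respectively. By \eqref{eq:Jbar}, $|k|^{2\beta}/I_k\sim\varepsilon_n|k|^{q-d}$ for $|k|\asymp K_*$. Frequencies $o(K_*)$ are negligible because $d+2\beta\ge3$. Replacing sums by integrals gives
\[
\cP_n\sim\frac{m|\mathbb S^{d-1}|\,\varepsilon_nK_*^q}{q(m+q)},\qquad L^2\sim\frac{m|\mathbb S^{d-1}|\,\varepsilon_nK_*^{2m+q}}{(m+q)(2m+q)} .
\]
Eliminating $K_*$ yields \eqref{eq:explicit}. \qed

\subsection{Proof of Theorem~\ref{th:rate}}
\textit{Upper bound.} Take $\Lambda=1$ and $c_1$ such that $C_1c_1^2\le\min(1,\epsilon_0)/40$. Since $\cS_n\le n$, the cut-off $K=\min(K_*,c_1/\varrho_n)$ is admissible, and $e^{2C_1K^2\delta^3}\le(e+\cS_n)^{1/2}$. By Proposition~\ref{prop:risk}, the risk is at most a constant times
\[
K_*^{-2m}+\varrho_n^{2m}+\sum_{|k|<K}|k|^{2\beta}e^{2C_1|k|^2\delta^3}/I_k .
\]
The frequencies $|k|\le\delta^{-3/2}$ contribute $O(\cP_n)$. There are other frequencies only if $K_*>\delta^{-3/2}$, which forces $\cS_n\gtrsim1$. Their contribution is then at most
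\[
C\,\frac{\varrho_n^{-d-2\beta}(e+\cS_n)^{1/2}}{I(\delta^{-3/2})}\lesssim\delta^{3m}\,\cS_n^{-1/2}\big(\log(e+\cS_n)\big)^{d/2+\beta}\lesssim\varrho_n^{2m}.
\]
With \eqref{eq:orderP}, this proves the upper bound.

\medskip\noindent\textit{Lower bound.} If $\cS_n\le1$, then $K_*\lesssim\delta^{-3/2}$. The sum in \eqref{eq:lower} is of order $\cP_n$, and $\cP_n\gtrsim K_*^{-2m}\gtrsim\varrho_n^{2m}$. This settles the case.

Let $\cS_n>1$. By \eqref{eq:orderK}, $K_*\gtrsim1/\varrho_n$. When $d+2\beta\le2$, \eqref{eq:lower} gives $\cR_n(\beta)\gtrsim v_n$. When $d+2\beta\ge3$, we have $v_n\lesssim K_*^{-2m}\lesssim\varrho_n^{2m}$. By \eqref{eq:orderP}, it remains to show that $\cR_n(\beta)\gtrsim\varrho_n^{2m}$.

Suppose first that $1<\cS_n\le\delta^{-1/3}$. Let $K'=A'/\varrho_n$ for a constant $A'\ge1$. We apply Lemma~\ref{lem:bayes} with $\pi_k^2=c_2(K')^{-2\alpha-d}$ for $K'\le|k|\le2K'$ and $\pi_k=0$ otherwise, where $c_2$ is a small constant. Since $I(r)/r^{2\alpha+d}$ is decreasing, $\pi_k^2I_k\lesssim\cS_n$. By Proposition~\ref{prop:fisher}(i),
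\[
\pi_k^2\,\cI_k\lesssim\cS_n\big((e+\cS_n)^{-cA'^2}+\delta^{1/3}\big)+1\lesssim1
\]
as soon as $cA'^2\ge1$. The lemma gives $\cR_n(\beta)\gtrsim(K')^{-2m}\asymp\varrho_n^{2m}$.

Suppose finally that $\cS_n>\delta^{-1/3}$, so that $\log(e+\cS_n)\asymp\log n$. Take $\mu_\pm$ from Proposition~\ref{prop:blind} with $a=c_3\kappa^{-\alpha}$. Their Fourier coefficients are supported on the multiples of $(\kappa,0,\dots,0)$, and the $j$-th one is $O(a^{|j|})$. Hence both densities belong to $\Sigma$ if $c_3$ is small, and $\|\mu_+-\mu_-\|_\beta\gtrsim a\kappa^\beta\asymp\varrho_n^m$. By Proposition~\ref{prop:blind} and Le Cam's two-point inequality, $\cR_n(\beta)\gtrsim\varrho_n^{2m}$. \qed

\end{document}
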